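# A Short Proof That Two-Discount Values Converge to Büchi Satisfaction Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bozkurt, Wang, Zavlanos and Pajic that underlies their reinforcement learning (RL) method for linear temporal logic (LTL) specifications. The theorem states that, under a reward with two discount factors, the value of a policy in a finite Markov decision process (MDP) tends to its probability of visiting the accepting states infinitely often. We compare this value with the one obtained by setting one discount factor to 1, and we examine a state where the difference is largest. The argument needs only the Bellman equation and bounded convergence; it uses no classification of states, recurrence theory or stopping times. It also gives an explicit bound on the difference. Two small case studies show that the hypotheses are necessary.

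## I. Introduction

An LTL task on an MDP can be turned into a Büchi (repeated reachability) objective by composing the MDP with a suitable limit-deterministic automaton [1]. To apply model-free RL, this objective must then be expressed through rewards. Bozkurt et al. [2] pay $1-\gamma_B$ in each accepting state, discount by $\gamma_B$ there, and discount by $\gamma$ elsewhere. Their main theorem says that values converge to satisfaction probabilities when both factors tend to 1 and $1-\gamma=o(1-\gamma_B)$. Related limits with several discount factors were studied earlier for parity objectives [3], [4].

The proof in [2] works with the bottom strongly connected components (BSCCs) of the Markov chain induced by a policy. It first estimates values in accepting BSCCs through a return time. It then conditions on acceptance and on rejection, with a hitting time for each case. Each of the three random times must have finite mean, and each is handled by Jensen's inequality. Later proofs for stochastic games [5] and for a modified reward [6] follow a similar plan.

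Another line of work sets $\gamma=1$. Hahn et al. [7], [8] obtain this scheme from a reduction to reachability. Voloshin et al. [9] analyze it directly by summing a geometric series over the accepting visits, which is the simplest related argument we know. However, the case $\gamma=1$ yields only the iterated limit in which $\gamma$ tends to 1 before $\gamma_B$ does. It does not show that the rate condition of [2] suffices. The case $\gamma<1$ also matters for learning, since at $\gamma=1$ the Bellman equation can have several solutions [10].

The closest earlier technique is due to Xuan and Wang [11], who prove that dynamic programming converges when $\gamma=1$ and $\gamma_B$ is fixed. After removing the rejecting BSCCs, they obtain a multi-step contraction from short paths to accepting states. Their result concerns computing the value, and they rely on [2] for its relation to the satisfaction probability.

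In this paper, we prove the full theorem of [2] from one inequality. We take the geometric series from [2], [7], [9] and the idea of the short-path estimate from [11], and we derive both below. Our contribution is to apply that estimate to the *difference* between the values for $\gamma=1$ and $\gamma<1$, at a state where this difference is *largest*. If the difference is positive, this state can reach an accepting state, and nothing else about the structure of the chain is needed. The BSCCs, the three random times, the conditioning and Jensen's inequality all drop out.

Sec. II fixes the notation and the problem. Sec. III contains the proof and its consequences for optimal policies. Sec. IV tests the hypotheses on two examples, and Sec. V concludes.

## II. Preliminaries and Problem Statement

### A. Markov Decision Processes and Büchi Objectives

**Definition 1.** An MDP with accepting states is a tuple $\mathcal M=(S,A,P,B)$. The state set $S$ and the action set $A$ are finite, and $B\subseteq S$. Each state $s$ has a nonempty set $A(s)\subseteq A$ of available actions, and $P(s,a,\cdot)$ is a probability distribution on $S$ for each $a\in A(s)$.

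In the LTL application, $\mathcal M$ is the product of the environment and the automaton. The product structure plays no role here.

**Definition 2.** A *memoryless policy* $\pi$ selects an action $\pi(s)\in A(s)$ in each state. It induces the Markov chain with transition matrix $P_\pi(s,s')=P(s,\pi(s),s')$.

As in [2, Sec. III-B], policies are memoryless unless stated otherwise. For a fixed $\pi$, we write $Pr_s$ and $\mathbb E_s$ for probability and expectation over paths $\sigma=\sigma[0]\sigma[1]\dots$ of this chain with $\sigma[0]=s$. Let $N\in\{0,1,\dots,\infty\}$ be the number of times $t\ge0$ with $\sigma[t]\in B$. The probability of satisfying the Büchi objective is

$$Pr_\pi(s\models\square\lozenge B):=Pr_s(N=\infty).$$

### B. Rewards and Values

For $\gamma_B\in(0,1)$ and $\gamma\in(0,1]$, the reward and discount functions of [2] are

$$R_B(s):=\begin{cases}1-\gamma_B & s\in B\\ 0 & s\notin B\end{cases},\qquad \Gamma_B(s):=\begin{cases}\gamma_B & s\in B\\ \gamma & s\notin B.\end{cases}$$

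The *return* of a path and the *value* of a state are

$$G(\sigma):=\sum_{i=0}^{\infty}R_B(\sigma[i])\prod_{j=0}^{i-1}\Gamma_B(\sigma[j]),\qquad v_\pi^\gamma(s):=\mathbb E_s[G(\sigma)],\tag{1}$$

where the empty product is 1. In [2], the return may start at any time $t$, conditionally on $\sigma[t]=s$; by the Markov property this gives the same value. Splitting off the term $i=0$ in (1) gives the Bellman equation

$$v_\pi^\gamma(s)=R_B(s)+\Gamma_B(s)\,\mathbb E_s\big[v_\pi^\gamma(\sigma[1])\big].\tag{2}$$

### C. Problem Statement

**Problem 1.** Let $\gamma_B$ depend on $\gamma$ as in [2]. Show directly from (1) and (2) that $v_\pi^\gamma(s)$ tends to $Pr_\pi(s\models\square\lozenge B)$ as $\gamma\to1^-$, for every $\mathcal M$, $\pi$ and $s$.

## III. Convergence to Satisfaction Probabilities

### A. Values of a Fixed Policy

**Theorem 1** ([2, Theorem 1]). *Let $\gamma_B=\gamma_B(\gamma)\in(0,1)$ tend to 1 as $\gamma\to1^-$, with*

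$$\lim_{\gamma\to1^-}\frac{1-\gamma}{1-\gamma_B(\gamma)}=0.\tag{3}$$

*Then, for every MDP $\mathcal M$, memoryless policy $\pi$ and state $s$,*

$$\lim_{\gamma\to1^-}v_\pi^\gamma(s)=Pr_\pi(s\models\square\lozenge B).\tag{4}$$

Fix $\pi$ and write $v=v_\pi^\gamma$. Let $u$ be the value obtained when the discount outside $B$ is raised to 1 and $\gamma_B$ is left unchanged. This decreases no term of (1), and the $k$-th visit to $B$ now contributes exactly $(1-\gamma_B)\gamma_B^{k-1}$. Summing over the visits, with $\gamma_B^\infty:=0$, gives

$$0\le v(s)\le u(s)=\mathbb E_s\big[1-\gamma_B^{N}\big]\le1.\tag{5}$$

The only further ingredient is a bound on $u-v$.

**Lemma 1.** *Let $n=|S|$, and let $\rho$ be the smallest positive entry of $P_\pi$. For all $\gamma,\gamma_B\in(0,1)$ and $s\in S$,*

$$u(s)-v(s)\le\frac{n}{\rho^{\,n-1}}\cdot\frac{1-\gamma}{1-\gamma_B}.\tag{6}$$

*Proof.* Let $d=u-v$. Subtracting the Bellman equations of $u$ and $v$ gives

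$$d(s)=\begin{cases}\gamma_B\,\mathbb E_s[d(\sigma[1])] & s\in B\\ (1-\gamma)\,\mathbb E_s[u(\sigma[1])]+\gamma\,\mathbb E_s[d(\sigma[1])] & s\notin B.\end{cases}$$

Since $u\le1$, in both cases $d(s)\le1-\gamma+\Gamma_B(s)\,\mathbb E_s[d(\sigma[1])]$. Applying this $n$ times, with the Markov property and $\Gamma_B\le1$, we get

$$d(s)\le n(1-\gamma)+\mathbb E_s\Big[d(\sigma[n])\prod_{j=0}^{n-1}\Gamma_B(\sigma[j])\Big].\tag{7}$$

Now let $s$ be a state where $d$ attains its maximum $m$. We may assume $m>0$. Then $u(s)>0$, so $B$ is reachable from $s$. A shortest path from $s$ to $B$ has at most $n-1$ transitions, so the chain follows it with probability at least $\rho^{\,n-1}$. The product in (7) is at most $\gamma_B$ on this event and at most 1 otherwise. Hence

$$m\le n(1-\gamma)+m\big(1-\rho^{\,n-1}(1-\gamma_B)\big),$$

which rearranges to (6). ∎

*Proof of Theorem 1.* By (5), (6) and (3), $u(s)-v(s)\to0$. As $\gamma_B\to1$, the quantity $1-\gamma_B^N$ stays equal to 1 if $N=\infty$ and tends to 0 if $N<\infty$. Bounded convergence in (5) therefore gives $u(s)\to Pr_s(N=\infty)$. ∎

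**Remark 1.** The statement in [2] lists only condition (3). The requirement $\gamma_B\to1$ is used in its proof and is stated explicitly in the sequel [5]. The argument above also settles what happens under (3) alone. In that case, (5) and (6) still give

$$v_\pi^\gamma(s)=Pr_s(N=\infty)+\mathbb E_s\big[(1-\gamma_B^N)\mathbf 1_{\{0<N<\infty\}}\big]+o(1).$$

The middle term is zero if $Pr_s(0<N<\infty)=0$, and it is always at least $(1-\gamma_B)\,Pr_s(0<N<\infty)$. Thus, under (3), the limit (4) holds at $s$ if and only if $\gamma_B\to1$ or $Pr_s(0<N<\infty)=0$. The proof therefore covers every case in which the statement as printed is true.

**Remark 2.** The proof uses only that $P_\pi$ is a finite stochastic matrix. It applies unchanged to randomized memoryless policies. It also applies to finite-memory policies once the memory is included in the state.

### B. Optimal Policies

The two corollaries in [2] follow because the set $\Pi$ of memoryless policies is finite. Define

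$$v_*^\gamma(s):=\max_{\pi\in\Pi}v_\pi^\gamma(s),\qquad Pr_{\max}(s\models\square\lozenge B):=\max_{\pi\in\Pi}Pr_\pi(s\models\square\lozenge B).$$

These are also the optima over history-dependent policies. Indeed, a finite MDP has a memoryless policy that is optimal from every state, both for state-dependent discount factors below 1 [12] and for a Büchi objective [13]. Neither fact is used in the proof of Theorem 1.

**Corollary 1.** *Under the hypotheses of Theorem 1, $v_*^\gamma(s)\to Pr_{\max}(s\models\square\lozenge B)$ for every state $s$.*

*Proof.* A maximum over a finite set commutes with the limit (4). ∎

**Corollary 2.** *Under the same hypotheses, there is a $\gamma'<1$ with the following property. If $\gamma\in(\gamma',1)$ and $\pi\in\Pi$ satisfies $v_\pi^\gamma=v_*^\gamma$, then $\pi$ maximizes the satisfaction probability from every state.*

*Proof.* Suppose $Pr_\pi(s\models\square\lozenge B)<Pr_{\max}(s\models\square\lozenge B)$. By Theorem 1 and Corollary 1, $v_\pi^\gamma(s)<v_*^\gamma(s)$ for all $\gamma$ close enough to 1. There are finitely many such pairs $(\pi,s)$, so one threshold serves for all of them. ∎

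## IV. Case Studies

Both examples have an accepting state $s$ and a non-accepting state $s'$.

### A. A Single Accepting Visit

Let $s$ move to $s'$, and let $s'$ be absorbing. The satisfaction probability is 0, while $v_\pi^\gamma(s)=1-\gamma_B$. The constant choice $\gamma_B=1/2$ satisfies (3) and violates (4). Hence $\gamma_B\to1$ cannot be omitted.

### B. Repeated Accepting Visits

Let the chain alternate between $s$ and $s'$, so that both $u(s)$ and the satisfaction probability equal 1. With $r=(1-\gamma)/(1-\gamma_B)$, equation (2) gives

$$v_\pi^\gamma(s)=\frac{1-\gamma_B}{1-\gamma\gamma_B}=\frac{1}{1+\gamma_Br}.$$

When $\gamma_B\to1$, this tends to 1 exactly when $r\to0$, so (3) cannot be weakened. In that regime $u(s)-v(s)$ is asymptotic to $r$, while Lemma 1 gives the bound $2r$. The linear dependence on $r$ in (6) is therefore best possible.

Finally, suppose the controller may choose either state at each step. Consider the history-dependent policy that is in $s$ exactly at the times $k^3$, $k\ge0$, which satisfies the Büchi objective. For $\gamma_B=1-\sqrt{1-\gamma}\le\gamma$, both conditions on the discount factors hold. Yet the return is at most

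$$\sqrt{1-\gamma}\,\sum_{k\ge0}\gamma^{k^3}\le\sqrt{1-\gamma}\,\Big(1+\int_0^\infty e^{-(1-\gamma)x^3}dx\Big)=O\big((1-\gamma)^{1/6}\big),$$

which tends to 0. Thus Theorem 1 does not extend to policies with unbounded memory.

## V. Conclusion

We proved the convergence theorem of [2] by comparing two value functions. Without discounting outside $B$, the value is $\mathbb E_s[1-\gamma_B^N]$, which tends to the Büchi satisfaction probability. Restoring that discount lowers the value by at most a constant times $(1-\gamma)/(1-\gamma_B)$, as the Bellman equation shows at a state of largest loss. The rate condition of [2] makes this bound vanish in the limit.
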